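# Attainable Rates for Regular Kernel Sequence Empirical Bayes Tests in Exponential Families with a Finite Endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gupta and Li obtained a monotone empirical Bayes test with regret $o((\ln n)^{3+\epsilon}/n)$ for the continuous one-parameter exponential family. They attributed this rate to the use of a sequence of kernels, and they expected a better sequence to improve it. We find the limits of the method when the sample space has a finite endpoint. The rules considered have a nonrandom bandwidth, the same at all points, and satisfy regularity and consistency conditions. A rate must hold at every prior with finite mean and nondegenerate Bayes test.

For slowly and regularly increasing $\rho_n$, some kernel sequence attains $\rho_n^3/n$ if and only if $\rho_n/\ln n\to\infty$. Thus no such rule attains $(\ln n)^3/n$. One fixed pair of kernels, with unbounded support allowed, attains $\rho_n^3/n$ if and only if $\sum 1/(n\rho_n)<\infty$. Thus fixed kernels attain $(\ln n)^3(\ln\ln n)^{3+\epsilon}/n$ but not $(\ln n\,\ln\ln n)^3/n$. We also give the exact criterion for any prescribed number of kernel changes.

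AMS Classification: 62C12, 62G07.

Keywords: Empirical Bayes, regret, kernel sequence, lower bound, logarithmic integral.

## 1. Introduction

Let $X$ have the density

$$f(x|\theta)=c(\theta)e^{\theta x}h(x),\qquad -\infty\le a<x<b\le\infty, \tag{1.1}$$

where $h$ is positive and continuous. The parameter $\theta$ has an unknown prior $G$ on the natural parameter space $\Omega$. For a given interior point $\theta_0$ of $\Omega$ we test $\theta\le\theta_0$ against $\theta>\theta_0$, and a wrong decision costs $|\theta-\theta_0|$. An empirical Bayes test $\delta_n$ may use independent past observations $X_1,\dots,X_n$ from the marginal distribution of $X$. Its regret $\mathrm{Reg}(G,\delta_n)$ is its Bayes risk minus that of the Bayes test.

Let $\mathcal G$ be the set of priors on $\Omega$ which have a finite mean and a nonconstant Bayes test. A rule *attains the rate* $r_n$ if $\mathrm{Reg}(G,\delta_n)=O(r_n)$ for every $G\in\mathcal G$. The constant may depend on $G$.

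Gupta and Li (2001) based a monotone test on kernel estimates in which both the kernel and the bandwidth change with $n$. They state the rate $(\ln n)^{3+\epsilon}/n$. Their proof gives $(\ln n)^3/(n\epsilon_n)$, where $\epsilon_n\to0$ as slowly as one likes. Their Remark 4.1 ascribes the gain over earlier work to the changing kernel, and their Remark 4.2 expects a further gain from a better kernel sequence. This raises two questions. What is the best that a kernel sequence can do? How much of that requires changing the kernel?

We answer both for the regular kernel rules defined in Section 3. Call $\rho_n$ a *rate sequence* if it is positive and nondecreasing, $\rho_{n+1}/\rho_n\to1$ and $\rho_n=n^{o(1)}$. Let $N_n$ be a nondecreasing sequence of positive integers, and put $S_n=\sum_{m\le n}1/(m\rho_m)$. Suppose that $a$ or $b$ is finite, as for the exponential and gamma distributions. We prove that some regular kernel rule, using at most $N_n$ successive pairs of kernels up to stage $n$, attains $\rho_n^3/n$ if and only if

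$$\rho_n/\ln n\to\infty,\qquad\text{and}\qquad S_n=O(1)\ \text{ or }\ S_n=o(N_n). \tag{1.2}$$

So, within this class, the factor $1/\epsilon_n$ cannot be removed by any choice of kernels. On the other hand, the rate $(\ln n)^{3+\epsilon}/n$ needs no change of kernel at all. What a kernel sequence gains is a factor of about $(\ln\ln n)^3$.

Condition (1.2) is sufficient in every family (1.1). Its necessity is a statement about the method and not about all tests. Indeed, we show that $(\ln n)^3/n$ is attained once the bandwidth may depend on $x$. We also show that on the whole line a regular kernel rule can have regret $o((\ln n)^3/n)$.

The empirical Bayes approach is due to Robbins (1956). Rates for the present problem were studied by Johns and Van Ryzin (1972), Van Houwelingen (1976), Stijnen (1985) and Karunamuni and Yang (1995), whose bounds are slower than $1/n$ by a power of $n$. For a normal mean, with the critical point in a known compact interval, Liang (2000) obtained $(\ln n)^{1.5}/n$. The closest work is Gupta and Li (2001), published as Li and Gupta (2002). The lower bound there is $1/n$, which does not address the logarithmic factors. The sharp results of Polyanskiy and Wu (2021) and Chen and Wu (2026) concern estimation of normal or Poisson means.

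Fixed kernels of infinite order are familiar in density estimation; see Devroye (1992) and Politis and Romano (1999). The advantage of a growing order over a fixed filter is known in the recovery of piecewise analytic functions; see Tadmor and Tanner (2005) and Tadmor (2007). Our kernels use the infinite product of Ingham (1934). Our lower bound rests on a quantitative relative of Beurling's gap theorem, for which see Koosis (1988, Chapter VII). We know of no earlier criterion of the type (1.2) for empirical Bayes rules.

Section 2 collects some basic facts, and Section 3 defines the class of rules. Section 4 gives the constructions and Section 5 the lower bound. The proofs are in Section 6, apart from those of two auxiliary lemmas, which are in the appendix.

## 2. Preliminary

Throughout, $C$ is a positive constant which does not depend on $n$ and may change from line to line. Statements involving $n$ are meant for large $n$.

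For each $x\in(a,b)$ the function $c(\theta)e^{\theta x}$ is bounded in $\theta$. For example, it is at most $1/\int_x^{x'}h$ when $\theta\ge0$ and $x<x'<b$. Hence

$$\alpha_G(z)=\int c(\theta)e^{\theta z}\,dG(\theta)$$

is analytic in the strip $a<\operatorname{Re}z<b$, and $|\alpha_G(z)|\le\alpha_G(\operatorname{Re}z)$. The marginal density of $X$ is $\alpha_Gh$. Put $\phi_G(x)=E[\theta|X=x]$ and

$$w=\theta_0\alpha_G-\alpha_G'=\alpha_G\,(\theta_0-\phi_G).$$

Unless $G$ is a point mass, $\phi_G'(x)=\mathrm{Var}(\theta|X=x)>0$. So for $G\in\mathcal G$ the function $w$ has a unique zero $c_G$, and $w'(c_G)<0$. The Bayes test decides $\theta>\theta_0$ when $x\ge c_G$.

A monotone empirical Bayes test (MEBT) replaces $c_G$ by a statistic $c_n$. Its regret is $E\int_{c_n}^{c_G}wh\,dx$. Since $w'(c_G)<0$ and $\int|w|h\,dx\le E|\theta-\theta_0|$,

$$C^{-1}E\min\{(c_n-c_G)^2,1\}\le \mathrm{Reg}(G,\delta_n)\le C\,E(c_n-c_G)^2. \tag{2.1}$$

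Also $\int|\alpha_G'|h\,dx\le E|\theta|$. Therefore, for any interval $J\subset(a,b)$ containing $c_G$,

$$\sup_J\alpha_G\le\alpha_G(c_G)+E|\theta|\,\sup_J(1/h). \tag{2.2}$$

## 3. Kernel Sequence Rules

For $v=1,2,\dots$, let $K_{0v}$ and $K_{1v}$ be real, left-continuous, square integrable functions of bounded variation, with $K_{1v}\ne0$. We impose no condition on their moments or supports. Choose the following nonrandom sequences:

- nondecreasing positive integers $v_n$, the kernel indices;
- bandwidths $u_n>0$;
- intervals $[c_{1n},c_{2n}]\subset J_n\subset(a,b)$ with $c_{1n}\to a$ and $c_{2n}\to b$.

Define

$$k_n(t)=\frac{\theta_0}{u_n}K_{0v_n}\Big(\frac t{u_n}\Big)-\frac1{u_n^2}K_{1v_n}\Big(\frac t{u_n}\Big),\qquad W_n(x)=\frac1n\sum_{j=1}^n\frac{k_n(X_j-x)\mathbf 1_{J_n}(X_j)}{h(X_j)}. \tag{3.1}$$

The statistic $W_n$ estimates $w$, and its mean is $w_n(x)=\int_{J_n}k_n(y-x)\alpha_G(y)\,dy$. A *kernel rule* is the MEBT with

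$$c_n=c_{1n}+\int_{c_{1n}}^{c_{2n}}\mathbf 1[W_n(x)>0]\,dx. \tag{3.2}$$

This is the construction of Gupta and Li. The factor $\mathbf 1_{J_n}$ is redundant for their compactly supported kernels. We include it so that other kernels can be used when $1/h$ is unbounded.

A nonempty set $\{n:v_n=v\}$ is called a *block*. At most $v_n$ pairs of kernels are used up to stage $n$, and $v_n\equiv1$ is the fixed kernel method.

Replacing $K_{0v}(t)$, $K_{1v}(t)$, $u_n$ by $sK_{0v}(st)$, $s^2K_{1v}(st)$, $su_n$ on a block does not change $k_n$. We may therefore normalize so that $\|K_{1v}\|_2=1$. The rule is *regular* if the following conditions hold after this normalization.

**(A1)** $u_n\to0$, and $u_{n+1}/u_n\to1$ along those $n$ for which $v_{n+1}=v_n$.

**(A2)** The numbers $1/u_n$ and $\sup_{J_n}(1/h)$, and the total variations of $K_{0v_n}$ and $K_{1v_n}$, are at most $n^{o(1)}$.

**(A3)** $u_n\|K_{0v_n}\|_2\to0$, and $\int_{|t|>\epsilon/u_n}K_{1v_n}^2\,dt\to0$ for each $\epsilon>0$.

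**(A4)** For each $G\in\mathcal G$, the supremum norm and the Lipschitz constant of $w_n-w$ tend to zero on compact subintervals of $(a,b)$. Moreover, for each $\epsilon>0$, with probability tending to one, $W_n(x)w(x)>0$ for all $x\in[c_{1n},c_{2n}]$ with $|x-c_G|\ge\epsilon$.

Under (A1) an abrupt change of bandwidth counts as a change of kernel. The second part of (A1) is empty when $v_n=n$. Condition (A3) says that the kernel concentrates near the point of estimation and that the derivative term dominates. Condition (A4) asks for consistency, with no rate.

**Remark 3.1.** The conditions are modelled on the rule of Gupta and Li, with $\epsilon_n=n^{-o(1)}$ and with each stage given its own index. In their notation the normalized bandwidth has order $u/v$. Conditions (A2) and (A3) come from their Lemmas 4.1 and A.1. Condition (A4) comes from Lemma 6.1 below and their Lemmas 6.2 and 6.3(i), whose Taylor expansion applies equally to $w'$. Our proofs do not use this remark.

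## 4. MEBT With Few Kernels for the General Exponential Family

In this section $(a,b)$ is arbitrary. Suppose that we have indices $v_n$ and a nonincreasing sequence $\tau_n>0$ such that $1/\tau_n=n^{o(1)}$ and, for all $n$ and $v$,

$$\tau_n(1+\ln n)\le1,\qquad \sum_{m:\,v_m=v}\frac{\tau_m}m\le2. \tag{4.1}$$

Consider the block with index $v$. For $i=0,1,\dots$, let $m_i$ be its least element with $\ln m_i\ge i$, as long as there is one. Put $s_i=\tau_{m_i}/6$ and

$$P_v(z)=\prod_i\frac{\sin s_iz}{s_iz},\qquad K_{0v}(t)=\frac{\sin2t}{\pi t}P_v(t),\qquad K_{1v}=-K_{0v}'. \tag{4.2}$$

The product has one factor for each unit of $\ln n$ that the kernel has to serve.

**Lemma 4.1.** *Let $v=v_n$.*

(i) *$P_v$ is entire and $|P_v(z)|\le e^{|\operatorname{Im}z|}$. If $|z|\ge17/\tau_n$, then $|P_v(z)|\le e^{|\operatorname{Im}z|}/n$.*

(ii) *$1/(3\pi)\le\|K_{1v}\|_2^2\le9/\pi$. Both kernels are bounded by $C/(1+|t|)$ and have total variation at most $C/\tau_n$, with $C$ absolute.*

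By (ii), normalization multiplies the bandwidth by a factor which is constant on blocks and bounded away from $0$ and $\infty$. We may ignore it in this section.

Let $J_n=[a_n,b_n]$ increase to $(a,b)$ so slowly that

$$J_n\subset[-\ln\ln n,\ \ln\ln n],\qquad h\ge(\ln n)^{-1/4}\ \text{ on }J_n. \tag{4.3}$$

In the next lemma the bandwidth used for $W_n(x)$ may be a continuous function $u_n(x)$.

**Lemma 4.2.** *Use (4.2) and (4.3) in (3.1) and (3.2). Suppose that, uniformly for $x\in[c_{1n},c_{2n}]$,*

$$n^{-o(1)}\le u_n(x)\le(\ln n)^{-1/2},\qquad \min(x-a_n,\ b_n-x)\ge18u_n(x)/\tau_n. \tag{4.4}$$

*Then for each $G\in\mathcal G$ and each sufficiently small neighborhood $V$ of $c_G$,*

$$\mathrm{Reg}(G,\delta_n)=O\Big(n^{-1}\sup_{x\in V}u_n(x)^{-3}\Big).$$

*If $u_n$ does not depend on $x$, then (A2)–(A4) hold.*

Suitable choices of $\tau_n$, $v_n$ and $u_n$ give the following two theorems.

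**Theorem 4.1.** *Consider any family (1.1). Let $\rho_n$ be a rate sequence and $N_n$ a nondecreasing sequence of positive integers. If (1.2) holds, some regular kernel rule with $v_n\le N_n$ attains the rate $\rho_n^3/n$.*

**Theorem 4.2.**

(i) *If $(a,b)=(-\infty,\infty)$, some regular kernel rule has regret $o((\ln n)^3/n)$ at every $G\in\mathcal G$.*

(ii) *In any family (1.1), some rule of the form (3.1)–(3.2) with a bandwidth depending on $x$ attains the rate $(\ln n)^3/n$.*

**Remark 4.1.** Take $N_n\equiv1$ and, for large $n$, $\rho_n=\ln n\,(\ln\ln n)^2$. Theorem 4.1 gives one fixed pair of kernels with regret $o((\ln n)^{3+\epsilon}/n)$ for all $\epsilon>0$. This is the conclusion of Theorem 4.1 of Gupta and Li, under the same assumptions. Unlike their kernels, ours have unbounded support.

**Remark 4.2.** The bandwidth in Theorem 4.2(ii) shrinks with the distance to the boundary. Adapting to the distance from a singularity is the idea behind the filters of Tadmor and Tanner (2005).

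## 5. Lower Bound

We now show that (1.2) is necessary when there is a finite endpoint. The kernels are normalized as in Section 3. The first step passes from the regret to the variance and bias of $W_n$.

**Lemma 5.1.** *Let $\rho_n$ be a rate sequence. If a regular kernel rule has regret $O(\rho_n^3/n)$ at some $G\in\mathcal G$, then $1/u_n=O(\rho_n)$ and, for this $G$, $w_n(c_G)=O(n^{-1/3})$.*

The rest of the argument uses only the kernels and the means $w_n$. It is symmetric under $(x,\theta)\mapsto(-x,-\theta)$, so we take $b<\infty$.

In Lemmas 5.2 and 5.3 we assume that the rule is regular and that $w_n(c_G)=O(n^{-1/3})$ for every $G\in\mathcal G$. Put $\theta_1=|\theta_0|+1$, and fix $\eta>0$ with $b-2\eta>a$ and $e^{2\theta_1\eta}\le3/2$.

**Lemma 5.2.** *There are a compact interval $I\subset(b-2\eta,b-\eta)$ of positive length, and real functions $\lambda_n\to1$ uniformly on $I$, such that for $x\in I$ and $\theta\ge\theta_1$,*

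$$\Big|\int_{J_n-x}k_n(t)e^{\theta t}\,dt-\lambda_n(x)(\theta_0-\theta)\Big|\le Cn^{-1/3}\,\theta\, e^{\theta(b-x)}. \tag{5.1}$$

For large $\theta$, (5.1) forces the kernel to be very small where it meets the endpoint. If the kernel is kept, it remains small on that stretch at later stages. Write

$$A_n(t)=u_n^2k_n(u_nt)=\theta_0u_nK_{0v_n}(t)-K_{1v_n}(t).$$

**Lemma 5.3.** *If $n$ is large, $n'>n$, $v_{n'}=v_n$ and $u_{n'}\le u_n/6$, then*

$$\int_{2\eta/u_n}^{6\eta/u_n}|A_{n'}(t)|\,dt\le n^{-1/7}.$$

The main step is the next lemma. It says that the costs of these stretches add up, and that a kernel of bounded norm can bear only a bounded total.

**Lemma 5.4.** *There is an absolute constant $C_0$ with the following property. Let $T_1,\dots,T_\nu$ satisfy $T_1\ge100$ and $T_{j+1}\ge6T_j$, and let $L_1,\dots,L_\nu\ge0$. For $\operatorname{Im}z>0$ put*

$$F_j(z)=\int\frac{g_j(t)}{z-t}\,dt+\frac{\beta_j}z+\frac{\lambda_j}{z^2}, \tag{5.2}$$

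*where $g_j$ is real, $\|g_j\|_2\le2$, $-1\le\beta_j\le1$ and $1/2\le\lambda_j\le2$. Suppose that*

(a) *$|F_j(z)|\le e^{-L_j}$ whenever $\operatorname{Re}z\ge3T_j$;*

(b) *$\int_{2T_i}^{6T_i}|g_j|\,dt\le e^{-L_i}$ whenever $i<j$.*

*Then $\sum_jL_j/T_j\le C_0$.*

Together these lemmas give the converse of Theorem 4.1.

**Theorem 5.1.** *Suppose that $a$ or $b$ is finite. Let $\rho_n$ be a rate sequence and $N_n$ a nondecreasing sequence of positive integers. If a regular kernel rule with $v_n\le N_n$ attains the rate $\rho_n^3/n$, then (1.2) holds.*

**Corollary 5.1.** *Suppose that $a$ or $b$ is finite. Consider regular kernel rules and rate sequences $\rho_n$.*

(i) *The rate $\rho_n^3/n$ is attainable if and only if $\rho_n/\ln n\to\infty$. In particular, for each such rule there is a fixed $G\in\mathcal G$ with*

$$\limsup_{n\to\infty}\ n(\ln n)^{-3}\,\mathrm{Reg}(G,\delta_n)=\infty.$$

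(ii) *The rate $\rho_n^3/n$ is attainable with one fixed pair of kernels if and only if $\sum1/(n\rho_n)<\infty$.*

(iii) *Let $0\le p\le1$. The rate $(\ln n)^3(\ln\ln n)^q/n$ is attainable with $v_n=O((\ln\ln n)^p)$ if and only if $q>3(1-p)$.*

**Remark 5.1.** By Corollary 5.1(i) and Theorem 4.2(i), regular kernel rules can attain $(\ln n)^3/n$ exactly when $(a,b)$ is the whole line. So the improvement expected by Gupta and Li is possible for these rules on the whole line and in no other family (1.1).

**Remark 5.2.** The proof of Theorem 5.1 uses priors with unbounded support, which the upper bound of Gupta and Li allows. We make no claim for a bounded parameter space, for bandwidths chosen from the data, or for rules in which $\mathbf 1_{J_n}$ is replaced by another weight.

## 6. Proofs

### 6.1. Some Lemmas

The following two lemmas are proved in the appendix.

**Lemma 6.1.** *Assume (A2). For $G\in\mathcal G$, the process $Z_n=W_n-w_n$ satisfies*

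$$E\sup_x|Z_n(x)|\le n^{-1/2+o(1)},\qquad E\sup_{|x-c_G|\le n^{-1/3}}|Z_n(x)-Z_n(c_G)|\le n^{-2/3+o(1)}.$$

**Lemma 6.2.** *Let $K_{0v_n}$ and $J_n$ be as in Section 4. Let $u>0$ and $\min(x-a_n,b_n-x)\ge18u/\tau_n$. Put*

$$B(\xi)=\frac1u\int_{a_n}^{b_n}K_{0v_n}\Big(\frac{y-\xi}u\Big)\alpha_G(y)\,dy-\alpha_G(\xi).$$

*Then $|B(\xi)|\le Cn^{-1}\sup_{J_n}\alpha_G$ for complex $\xi$ with $|\xi-x|\le u$, with $C$ absolute.*

### 6.2. Proof of Lemma 4.1

We first show that $\sum s_i\le1$. The least element of the block is $m_0$. By (4.1), the numbers $\tau_{m_i}$ with $i\le1+\ln m_0$ add up to at most $\tau_{m_0}(2+\ln m_0)\le2$.

For larger $i$, the integers $m\in[e^{i-1},e^i)$ belong to the block and precede $m_i$. Their reciprocals add up to at least $1/2$. Hence $\tau_{m_i}$ is at most twice the sum of $\tau_m/m$ over these integers. By (4.1), these $\tau_{m_i}$ add up to at most $4$. Thus $\sum s_i\le1$.

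It follows that $P_v$ is the characteristic function of a random variable in $[-1,1]$, namely a sum of independent uniform variables on $[-s_i,s_i]$. In particular $P_v$ is entire. We have $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. For $0\le i\le\ln n$ we have $m_i\le n$, so $s_i|z|\ge17/6>e$ when $|z|\ge17/\tau_n$. There are at least $\ln n$ such $i$. This proves (i).

The Fourier transform of $K_{0v}$ is the convolution of $\mathbf 1_{[-2,2]}$ with a distribution on $[-1,1]$. It lies between $\mathbf 1_{[-1,1]}$ and $\mathbf 1_{[-3,3]}$. Plancherel's formula gives the bounds on $\|K_{1v}\|_2$.

On the real line, the product of the factors with $i\ge1$ and its first two derivatives are bounded by one. Applying Leibniz's rule with the two remaining factors gives

$$|K_{0v}^{(j)}(t)|\le\frac C{(1+|t|)(1+s_0|t|)},\qquad j=0,1,2.$$

Since $\tau_n/6\le s_0\le1$, the rest of (ii) follows. ∎

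### 6.3. Proof of Lemma 4.2

Fix $x\in[c_{1n},c_{2n}]$ and let $u=u_n(x)$. Since $K_{1v}=-K_{0v}'$,

$$w_n(x)-w(x)=\theta_0B(x)-B'(x).$$

By Lemma 6.2, (2.2) and Cauchy's estimates, $|w_n-w|\le n^{-1+o(1)}$ uniformly on $[c_{1n},c_{2n}]$. If $u_n$ does not depend on $x$, the same bound holds for $w_n'-w'$.

The summands of $W_n(x)$ are bounded by $n^{o(1)}$. If $\sigma_n^2(x)$ is their variance, then

$$E(W_n(x)-w(x))^4\le C\sigma_n^4(x)/n^2+n^{-3+o(1)}. \tag{6.1}$$

Let $V=[c_G-\epsilon,c_G+\epsilon]$, where $[c_G-2\epsilon,c_G+2\epsilon]\subset(a,b)$. By (2.2), (4.3) and (4.4), $\sup_{J_n}\alpha_G/h\le C(\ln n)^{1/2}\le C/u$. By Lemma 4.1, $|k_n(t)|\le Cu^{-1}(u+|t|)^{-1}$. So for $x\in V$,

$$\sigma_n^2(x)\le\int_{J_n}k_n^2(y-x)\frac{\alpha_G(y)}{h(y)}\,dy\le C\int k_n^2\,dt+\frac Cu\int_{|t|>\epsilon}k_n^2\,dt\le Cu^{-3}.$$

Put $r_n=n^{-1}\sup_Vu_n(x)^{-3}$ and $p_n(x)=P(|W_n(x)-w(x)|\ge|w(x)|)$. On $V$ we have $|w(x)|\ge|x-c_G|/C$. Thus (6.1) gives

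$$p_n(x)^{1/2}\le\min\{1,\ Cr_n/(x-c_G)^2\},\qquad x\in V.$$

Restricting $G$ to a bounded set of positive mass shows that $\alpha_G(x)\ge e^{-C|x|}/C$. Since $\phi_G$ is strictly increasing, (4.3) gives $|w|\ge n^{-o(1)}$ on $J_n\setminus V$. So (6.1) gives $p_n(x)^{1/2}\le n^{-1+o(1)}$ on $[c_{1n},c_{2n}]\setminus V$.

By (3.2), $|c_n-c_G|$ is at most the measure of the set of $x\in[c_{1n},c_{2n}]$ with $|W_n(x)-w(x)|\ge|w(x)|$. Minkowski's inequality yields

$$\{E(c_n-c_G)^2\}^{1/2}\le\int_{c_{1n}}^{c_{2n}}p_n(x)^{1/2}\,dx\le Cr_n^{1/2}.$$

The regret bound follows from (2.1).

Now let $u_n$ be independent of $x$. Lemma 4.1(ii), (4.3) and (4.4) give (A2) and (A3). The bias bounds give the first part of (A4). The second part follows from the bias bound, the lower bound on $|w|$ outside $V$, and Lemma 6.1. ∎

### 6.4. Proofs of Theorems 4.1 and 4.2

For Theorem 4.1, put $u_n=1/\rho_n$. There is a positive nondecreasing sequence $\omega_n\to\infty$ such that, for all $n$,

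$$\omega_nu_n(1+\ln n)\le1,\qquad \sum_{m\le n}\omega_mu_m/m\le N_n.$$

To obtain it, take the minimum of $\inf_{m\ge n}\rho_m/(1+\ln m)$ and a second sequence $\omega_n'$. If $S_n=o(N_n)$, let $\omega_n'=\inf_{m\ge n}N_m/S_m$. If $S_n=O(1)$, let $\omega_n'$ be a positive nondecreasing unbounded sequence with $\sum\omega_m'/(m\rho_m)\le1$.

Define

$$\tau_n=\min_{m\le n}\omega_mu_m,\qquad v_n=\Big\lceil\sum_{m\le n}\tau_m/m\Big\rceil.$$

Then $v_n\le N_n$, and (4.1) holds. For fixed $m$ and $n\ge m$ we have $\tau_n/u_n\ge\min(\omega_m,\tau_m/u_n)$, since $u_n$ is nonincreasing. Hence $\tau_n/u_n\to\infty$. In particular $1/\tau_n=n^{o(1)}$.

Take $c_{1n}=a_n+18u_n/\tau_n$ and $c_{2n}=b_n-18u_n/\tau_n$. These tend to $a$ and $b$. Conditions (4.4) and (A1) hold, and Lemma 4.2 proves Theorem 4.1.

For Theorem 4.2, take $v_n=n$ and $\tau_n=1/(1+\ln n)$. In case (i), choose

$$a_n=-b_n,\qquad c_{2n}=-c_{1n}=b_n/2,\qquad u_n=b_n\tau_n/36.$$

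Then $1/u_n=o(\ln n)$. In case (ii), choose

$$c_{1n}=a_n+\frac1{\ln n},\qquad c_{2n}=b_n-\frac1{\ln n},\qquad u_n(x)=\frac{\tau_n}{18}\min(1,\ x-a_n,\ b_n-x).$$

Then $1/u_n(x)=O(\ln n)$ on compact subintervals of $(a,b)$. Lemma 4.2 applies in both cases. ∎

### 6.5. Proof of Lemma 5.1

Put $r_n=\rho_n^3/n$ and $\gamma=-w'(c_G)$. By (2.1), $c_n-c_G=O_P(r_n^{1/2})$. Note that $n^{-1/2}=O(r_n^{1/2})$ and $r_n^{1/2}=o(n^{-1/3})$.

By (A4) there is an interval $V=[c_G-\epsilon,c_G+\epsilon]$ on which all difference quotients of $w_n$ lie in $[-2\gamma,-\gamma/2]$. The function $w_n$ has a zero $x_n\in V$, and $x_n\to c_G$. We work on the event in (A4) for this $\epsilon$, and discard other events whose probabilities tend to zero. Let $\zeta_n$ and $\zeta_n'$ be the two suprema in Lemma 6.1.

The sign of $W_n(x)$ is that of $x_n-x$ whenever $x\in[c_{1n},c_{2n}]$ and $|x-x_n|>2\zeta_n/\gamma$. By (3.2), $|c_n-x_n|\le2\zeta_n/\gamma$. Since $x_n$ is nonrandom, this implies $x_n-c_G=o(n^{-1/3})$. Therefore $W_n(x)$ has the sign of $c_G-x$ whenever $x\in[c_{1n},c_{2n}]$ and $|x-c_G|\ge n^{-1/3}$.

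For $|x-c_G|\le n^{-1/3}$,

$$W_n(x)\ge W_n(c_G)-\zeta_n'-2\gamma(x-c_G)^+.$$

If $W_n(c_G)>\zeta_n'$, it follows from (3.2) that

$$c_n-c_G\ge\min\{n^{-1/3},\ (W_n(c_G)-\zeta_n')/(2\gamma)\}.$$

A symmetric inequality holds if $W_n(c_G)<-\zeta_n'$. Since $\zeta_n'=o_P(n^{-1/2})$, we conclude that

$$W_n(c_G)=O_P(r_n^{1/2}). \tag{6.2}$$

Let $\sigma_n^2$ be the variance of one summand of $W_n(c_G)$. By (A3) and (A4),

$$\sigma_n^2\ge C^{-1}\int_{|t|\le\epsilon}k_n^2\,dt-w_n(c_G)^2\ge C^{-1}u_n^{-3}.$$

The summands are bounded by $n^{o(1)}$. By Lindeberg's theorem, $Y_n=\sqrt n\,Z_n(c_G)/\sigma_n$ converges in law to $N(0,1)$.

By (6.2), $Y_n$ lies with probability at least $1/2$ in a nonrandom interval of length $C(nr_n)^{1/2}/\sigma_n$. This length must stay away from zero. Hence $\sigma_n^2=O(\rho_n^3)$, and so $1/u_n=O(\rho_n)$. It also follows that $Z_n(c_G)=O_P(r_n^{1/2})$. Then (6.2) gives $w_n(c_G)=O(r_n^{1/2})$. ∎

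### 6.6. Proof of Lemma 5.2

Since $b<\infty$, we have $[\theta_0,\infty)\subset\Omega$ and

$$c(\theta)\ge c(\theta_0)e^{-(\theta-\theta_0)b},\qquad\theta\ge\theta_0. \tag{6.3}$$

Write $w_H$ and $w_{n,H}$ for $w$ and $w_n$ under a prior $H$. Both are linear in $H$. For the point mass $\Delta_\theta$ write $w_\theta$ and $w_{n,\theta}$. Fix $\theta_-<\theta_0$ in $\Omega$ and put

$$\lambda_n(x)=\frac{w_{n,\theta_-}(x)}{w_{\theta_-}(x)},\qquad e_n(x,\theta)=w_{n,\theta}(x)-\lambda_n(x)w_\theta(x).$$

Fix $x\in(a,b)$ and a prior $H$ on $[\theta_1,\infty)$ with finite mean. Let

$$q=-w_H(x)/w_{\theta_-}(x)>0,\qquad G=(H+q\Delta_{\theta_-})/(1+q).$$

Then $w_G(x)=0$ and $G$ is not a point mass. So $G\in\mathcal G$ and $c_G=x$.

Taking $H=\Delta_{\theta_1}$ and two values of $x$ shows that $\Delta_{\theta_-}$ is a linear combination of two members of $\mathcal G$. By (A4), $\lambda_n\to1$ uniformly on compact sets. For general $H$, the assumption on the bias gives

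$$\int e_n(x,\theta)\,dH(\theta)=(1+q)\,w_{n,G}(c_G)=O(n^{-1/3}).$$

By linearity this bound holds for each $H$ in the Banach space of signed measures on $[\theta_1,\infty)$ with norm $\int\theta\,d|H|$. Each functional $H\mapsto\int e_n(x,\theta)\,dH$ is bounded, because $|w_{n,\theta}(x)|\le\sup|k_n|\sup_{J_n}(1/h)$ and $|w_\theta(x)|\le C\theta$. The uniform boundedness principle gives

$$M(x):=\sup_n\ \sup_{\theta\ge\theta_1}\ n^{1/3}|e_n(x,\theta)|/\theta<\infty.$$

Here we omit the finitely many $n$ for which $\sup_{J_n}(1/h)$ may be infinite.

The function $w_{n,\theta}$ is the convolution of a bounded function and an integrable one. So $e_n(\cdot,\theta)$ is continuous, and $M$ is lower semicontinuous. By Baire's theorem, $M$ is bounded on some compact interval $I\subset(b-2\eta,b-\eta)$ of positive length. Dividing $e_n(x,\theta)$ by $c(\theta)e^{\theta x}$ and using (6.3) gives (5.1). ∎

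### 6.7. Proof of Lemma 5.3

Choose $D=[d,\kappa^5d]$, with $\kappa>1$, in the interior of $b-I$. Then $D\subset(\eta,2\eta)$. Let $a_n$ and $b_n$ be the endpoints of $J_n$. For large $n$, each $t\in D$ equals $b_n-x$ for some $x\in I$, and $a_n<x$.

Put $\theta=\eta^{-1}\ln n$ and

$$Q(t)=\int_{-\infty}^tk_n(s)e^{\theta(s-t)}\,ds,\qquad t\in D.$$

Note that $e^{-\theta t}\le1/n$. Apply (5.1) to the part of the integral over $J_n-x$. The remaining part lies in $s<0$. We obtain

$$|Q(t)|\le Cn^{-1/3}\theta e^{\theta(b-b_n)}+\frac{C\theta}n+\frac{\sup|k_n|}{n\theta}\le n^{-1/3+o(1)},$$

since $b_n\to b$.

Almost everywhere $k_n=Q'+\theta Q$. Write $\mathrm{TV}$ for total variation. Integration by parts and (A2) give

$$\int_Dk_n^2\,dt=\int_Dk_n(Q'+\theta Q)\,dt\le(3+\theta|D|)\,\mathrm{TV}(k_n)\sup_D|Q|\le n^{-1/3+o(1)}.$$

By the Cauchy–Schwarz inequality, for all large $n$,

$$\int_{D/u_n}|A_n|\,dt=u_n\int_D|k_n|\,dt\le n^{-0.15}. \tag{6.4}$$

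Now let $n'$ be as in the lemma, and let $2\eta/u_n\le s\le6\eta/u_n$. The interval $[s,\kappa s]$ lies in $D/u$ whenever $d/s\le u\le\kappa^4d/s$. We have $u_n>\kappa^4d/s$ and $u_{n'}<d/s$. By (A1), $u_j/u_{j+1}\le\kappa$ for $n\le j<n'$. So there are $m,m'\in[n,n']$ with

$$\kappa^3d/s\le u_m\le\kappa^4d/s,\qquad d/s\le u_{m'}\le\kappa d/s.$$

The kernels at the stages $m$, $m'$ and $n'$ are the same. Therefore

$$A_{n'}=pA_m+(1-p)A_{m'},\qquad p=\frac{u_{n'}-u_{m'}}{u_m-u_{m'}},\qquad |p|\le\frac1{\kappa^2-1}.$$

By (6.4) at $m$ and $m'$, we have $\int_s^{\kappa s}|A_{n'}|\,dt\le Cn^{-0.15}$. The interval $[2\eta/u_n,6\eta/u_n]$ is covered by $\lceil\ln3/\ln\kappa\rceil$ such intervals. Since $0.15>1/7$, the lemma follows. ∎

### 6.8. Proof of Lemma 5.4

By the Cauchy–Schwarz inequality, the integral in (5.2) has modulus at most $2(\pi/\operatorname{Im}z)^{1/2}$. Hence $|F_j(z)|\le600$ for $\operatorname{Im}z\ge1/16$. Taking real parts gives $|F_j(\mathrm i/8)|\ge32-2\sqrt{8\pi}>1$.

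For $\operatorname{Im}z\ge0$ define

$$U_j(z)=\ln\frac{600}{|F_j(z+\mathrm i/16)|}\ge0.$$

The logarithm of the modulus of a bounded analytic function in a half-plane is at most the Poisson integral of its boundary values (Koosis 1988, Chapter III). Thus

$$U_j(z)\ge\frac1\pi\int_{-\infty}^\infty\frac{\operatorname{Im}z}{|z-t|^2}\,U_j(t)\,dt,\qquad\operatorname{Im}z>0. \tag{6.5}$$

Put $\Sigma_{\nu+1}=0$ and

$$\Sigma_i=\max_{j\ge i}\int_{3T_i}^\infty\frac{U_j(t)}{t^2}\,dt,\qquad 1\le i\le\nu.$$

Taking $z=\mathrm i/16$ in (6.5) gives $\Sigma_1\le32\pi\ln600$. It therefore suffices to prove

$$\Sigma_i\ge\Sigma_{i+1}+\frac{L_i}{54000\,T_i}. \tag{6.6}$$

Write $T=T_i$ and $L=L_i$. By (a), $U_i\ge L$ on $[3T,\infty)$, so $\Sigma_i\ge L/(3T)$. This proves (6.6) when $\Sigma_{i+1}\le L/(6T)$.

Suppose now that $\Sigma_{i+1}>L/(6T)$, and let $j>i$ attain the maximum defining $\Sigma_{i+1}$. We show that $F_j$ is small above the interval $[2T,6T]$, and then carry this bound down toward the interval.

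If $|z|\le6T$ and $t\ge3T_{i+1}\ge18T$, then $|z-t|\le4t/3$. So for such $z$ in the upper half-plane, (6.5) gives

$$U_j(z)\ge\frac9{16\pi}\,\Sigma_{i+1}\operatorname{Im}z\ge\frac{L\operatorname{Im}z}{36T}. \tag{6.7}$$

The function

$$\widetilde F(z)=F_j(z)-\int_{2T}^{6T}\frac{g_j(t)}{z-t}\,dt$$

extends analytically to the disc $|z-4T|<2T$. Let $z_0=4T+\mathrm iT/4$. On $|z-z_0|\le T$ we have $|z-4T|\le5T/4$, and the Cauchy–Schwarz inequality gives

$$|\widetilde F(z)|\le2\Big(\frac8{3T}\Big)^{1/2}+\frac1{2T}+\frac2{(2T)^2}\le1.$$

On $|z-z_0|\le T/8$ we have $\operatorname{Im}z\ge T/8$, so $\operatorname{Im}(z-\mathrm i/16)\ge T/10$. By (6.7) and (b),

$$|\widetilde F(z)|\le600e^{-L/360}+8e^{-L}/T\le1200e^{-L/360}.$$

Hadamard's three circles theorem, with radii $T/8$, $T/2$ and $T$, now gives

$$|\widetilde F(z)|\le\big(1200e^{-L/360}\big)^{1/3}\le11e^{-L/1080},\qquad|z-z_0|\le T/2.$$

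This disc contains $t+\mathrm i/16$ for all real $t$ with $|t-4T|\le T/4$. For these $t$, by (b) again,

$$|F_j(t+\mathrm i/16)|\le11e^{-L/1080}+16e^{-L}\le600e^{-L/1080}.$$

Thus $U_j\ge L/1080$ on a subinterval of $[3T,5T]$ of length $T/2$. This subinterval is disjoint from $[3T_{i+1},\infty)$. Hence

$$\Sigma_i\ge\Sigma_{i+1}+\frac L{1080}\cdot\frac{T/2}{(5T)^2},$$

which is (6.6). ∎

### 6.9. Proof of Theorem 5.1

By Lemma 5.1, $1/\rho_n=O(u_n)$, and Lemmas 5.2 and 5.3 apply for every small $\eta$. Fix such an $\eta$ and a point $x\in I$. To each large $n$ associate

$$T=\frac\eta{u_n},\qquad L=\frac{\ln n}8,\qquad\lambda=\lambda_n(x),\qquad\beta=\lambda u_n(\theta_1-\theta_0),$$

$$g(t)=A_n(t)\,e^{\theta_1u_nt}\,\mathbf 1_{J_n}(x+u_nt),$$

and let $F$ be the corresponding function (5.2).

The function $g$ is integrable and vanishes for $t>2T$. By the choice of $\eta$, $|g|\le\frac32|A_n|$. By (A3), $\|A_n\|_2\to1$. So for large $n$ we have $\|g\|_2\le2$, $T\ge100$, $|\beta|\le1$ and $1/2\le\lambda\le2$.

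For $s>0$, put $\theta=\theta_1+s/u_n$ in (5.1) and multiply by $u_n$. This gives

$$\Big|\int g(t)e^{st}\,dt+\beta+\lambda s\Big|\le Cn^{-1/3}(1+s)e^{2Ts}.$$

Let $\operatorname{Re}z\ge3T$. Multiply the expression inside the modulus by $e^{-sz}$ and integrate over $s>0$. By Fubini's theorem the result is $F(z)$. Hence $|F(z)|\le Cn^{-1/3}\le e^{-L}$ for large $n$. This is condition (a) of Lemma 5.4.

Let $p\le p'$ be large integers in the same block. Select stages backwards from $p'$ as follows. Having selected $n$, select the largest $m\in[p,n)$ with $u_m\ge6u_n$, and stop if there is none. In increasing order, call the selected stages $n_1<\dots<n_\nu=p'$.

The quantities associated with these stages satisfy $T_{j+1}\ge6T_j$. Lemma 5.3 gives condition (b), since $\frac32n^{-1/7}\le n^{-1/8}$ for large $n$. By Lemma 5.4,

$$\sum_ju_{n_j}\ln n_j\le8C_0\eta.$$

Put $n_0=p-1$. By the selection rule, $u_m<6u_{n_j}$ for $n_{j-1}<m\le n_j$. Consequently

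$$u_{p'}\ln p'\le8C_0\eta,\qquad\sum_{m=p}^{p'}\frac{u_m}m\le48C_0\eta. \tag{6.8}$$

These inequalities hold for all $p$ beyond a threshold depending on $\eta$, while $C_0$ is absolute.

Since $\eta$ is arbitrarily small, the first inequality gives $u_n\ln n\to0$. Hence $\rho_n/\ln n\to\infty$.

At most $N_n$ blocks meet $[1,n]$. So the second inequality gives

$$\sum_{m\le n}u_m/m\le C(\eta)+48C_0\eta N_n.$$

Recall that $1/\rho_m=O(u_m)$, with a constant that does not involve $\eta$. Thus $S_n=O(1)$ if $N_n$ is bounded, and $S_n=o(N_n)$ if $N_n\to\infty$. ∎

### 6.10. Proof of Corollary 5.1

Apply Theorems 4.1 and 5.1.

For (i), any rule has $v_n\le n$ after its kernels are renumbered. Also $S_n=O(\ln n)=o(n)$ for every rate sequence.

For (ii), take $N_n\equiv1$. Convergence of $S_n$ implies $\rho_n/\ln n\to\infty$, because $S_n-S_{\lfloor\sqrt n\rfloor}\ge(\ln n)/(3\rho_n)$.

For (iii), take $\rho_n=\ln n\,(\ln\ln n)^{q/3}$ for large $n$. The first condition in (1.2) says that $q>0$. The sum $S_n$ has order $(\ln\ln n)^{1-q/3}$ if $q<3$, has order $\ln\ln\ln n$ if $q=3$, and is bounded if $q>3$. The claim follows. ∎

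## Appendix

**Proof of Lemma 6.1.** Let $\chi=\mathbf 1_{J_n}/h$ and

$$\Gamma_n(y)=\frac1n\sum_{j=1}^n\chi(X_j)\mathbf 1[X_j>y]-E\{\chi(X)\mathbf 1[X>y]\}.$$

The function $k_n$ is left-continuous, has bounded variation and vanishes at $-\infty$. So $k_n(t)=\int\mathbf 1[s<t]\,dk_n(s)$, and

$$Z_n(x)=\int\Gamma_n(x+s)\,dk_n(s). \tag{A.1}$$

Let $D$ be an interval. Symmetrize with independent random signs, condition on the sample, and apply Doob's $L^2$ inequality to the partial sums along the ordered observations in $D$. This gives

$$E\sup_{y,y'\in D}|\Gamma_n(y)-\Gamma_n(y')|\le8n^{-1/2}\big(E\{\chi^2(X)\mathbf 1_D(X)\}\big)^{1/2}.$$

By (A2) and (2.2),

$$E\{\chi^2(X)\mathbf 1_D(X)\}=\int_{D\cap J_n}\frac{\alpha_G}h\,dy\le n^{o(1)}\min(1,|D|).$$

Also $\mathrm{TV}(k_n)\le n^{o(1)}$. The first bound of the lemma follows from (A.1) with $D$ the whole line, since $\Gamma_n(+\infty)=0$. The second follows by taking, for each $s$, the interval $D$ with center $c_G+s$ and length $2n^{-1/3}$. ∎

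**Proof of Lemma 6.2.** Write $z=(y-\xi)/u$ and

$$\Phi_\pm(y)=\frac{e^{\pm2\mathrm iz}P_{v_n}(z)\,\alpha_G(y)}{2\pi\mathrm i\,(y-\xi)}.$$

Then $u^{-1}K_{0v_n}(z)\alpha_G(y)=\Phi_+(y)-\Phi_-(y)$, and this difference is analytic in the strip $a<\operatorname{Re}y<b$. Deform the path from $a_n$ to $b_n$ so that it passes below $\xi$. Close it upwards for $\Phi_+$ and downwards for $\Phi_-$. By Lemma 4.1(i), the distant horizontal segments contribute nothing in the limit. The pole of $\Phi_+$ contributes $\alpha_G(\xi)$.

Hence $B(\xi)$ is a signed sum of four integrals of $\Phi_\pm$, along the rays $a_n\pm\mathrm is$ and $b_n\pm\mathrm is$ with $s>0$. On these rays

$$|z|\ge18/\tau_n-1\ge17/\tau_n,\qquad\pm\operatorname{Im}z\ge s/u-1.$$

By Lemma 4.1(i) and $|\alpha_G(y)|\le\alpha_G(\operatorname{Re}y)$,

$$|\Phi_\pm(y)|\le\frac{e^{3-s/u}}{nu}\sup_{J_n}\alpha_G.$$

Integration over $s>0$ completes the proof. ∎
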